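# Functional sufficient dimension reduction without a coverage condition: Minimax rates and computational limits for Gaussian predictors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Functional sliced inverse regression (SIR) and sliced average variance estimation (SAVE) can converge as fast as functional linear regression, provided that they detect every direction. We determine what happens when no condition on signal strength is imposed. The predictor is Gaussian, with an unknown covariance whose eigenvalues decay polynomially. The $K$ indices have regularity $r>1$, the link is Hölder of order $s\ge1$, and the loss is the increase in mean squared prediction error caused by the reduction. We prove that the minimax rate is
$$n^{-2r/(2r+1)}\vee n^{-4s/(4s+K+1/r)}.$$
It equals the linear rate if and only if $2s\ge Kr+1$. The estimator attaining it uses exhaustive search. A polynomial-time spectral extension of SIR and SAVE attains $(\log n)^{-s(2r+1)}$. Even for one index, this logarithmic rate is optimal among statistical query estimators with polynomially many queries of inverse polynomial tolerance. It is optimal among all polynomial-time estimators if continuous learning with errors is exponentially hard. We also treat several independent functional predictors.

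*Keywords:* Convergence rates; Functional data; Sliced average variance estimation; Sliced inverse regression; Statistical queries

## 1. Introduction

Let $(X_i,Y_i)$, $i=1,\dots,n$, be a random sample, where $X\in L_2[0,1]$ is a random curve and $Y$ is a scalar response. Functional linear regression admits polynomial convergence rates (Hall and Horowitz, 2007; Cai and Yuan, 2012), while fully nonparametric functional regression generally does not (Mas, 2012). Sufficient dimension reduction lies between the two. It assumes
$$Y=g(\langle\beta_1,X\rangle,\dots,\langle\beta_K,X\rangle,\epsilon),\tag{1}$$
with $g$ unknown and $\epsilon$ independent of $X$, and asks only for the span of the $\beta_k$.

The standard methods are SIR (Li, 1991) and SAVE (Cook and Weisberg, 1991). Functional versions were studied by Ferré and Yao (2003) and Lian and Li (2014). Lian (2015) showed that both can attain the rate of functional linear regression, and offered this as a reason to use them in exploratory work. Chen et al. (2023) proved minimax optimality of functional SIR for a general response. Related rates for functional index models appear in Chen et al. (2011) and Balasubramanian et al. (2022).

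The rates for SIR and SAVE concern directions that the first two inverse moments detect. To be uniform, they need a coverage condition, meaning a lower bound on the $K$th eigenvalue of the SIR or SAVE operator. This is hard to justify in exploratory work, and for SIR the eigenvalue is often very small (Huang et al., 2023). We therefore ask whether dimension reduction remains as easy as linear regression when the link is only assumed to be smooth.

Weak directions cannot be located uniformly well, but missing them costs little. We thus judge a reduction by the predictive information that it discards. For Gaussian predictors, under the smoothness conditions (A1)–(A3) below, we make two main contributions.

First, we find the exact minimax rate, with no logarithmic gap. It is the linear rate precisely when $2s\ge Kr+1$. Whenever $s<Kr$, it is polynomially faster than any rate for estimating the regression function. This measures the benefit of not having to estimate the link.

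Second, we find the exact rate of polynomial-query statistical query estimators, which is only logarithmic. Under an exponential hardness hypothesis from cryptography, it is also the best polynomial-time rate. A single eigenvalue problem, built from inverse moments of growing order, attains it. So for smooth enough links a signal condition is statistically unnecessary, but these efficient methods cannot reach any polynomial rate over the whole class.

Several ingredients have a history. The loss is the excess of a criterion of the kind used by Xia et al. (2002) and Fukumizu et al. (2009). We use U-statistics for quadratic functionals (Laurent, 1996) and the random-sign priors of nonparametric testing (Ingster and Suslina, 2003). That selecting coordinates can resemble testing more than estimation is known from Comminges and Dalalyan (2012) and Beretta et al. (2025). Here the candidates form an infinite-dimensional continuum, and two different resolutions of it determine the two terms of the rate.

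Higher inverse moments were used by Yin and Cook (2003), and gradients of fitted Hermite expansions by Diakonikolas et al. (2021). Computational gaps for index models with isotropic predictors of growing dimension are studied by Damian et al. (2024, 2025). The reduction from continuous learning with errors to periodic links is due to Song et al. (2021). We show that a gap survives the smoothness assumptions of functional data analysis, and we find its exact size.

Section 2 gives the estimators and the main theorems. Section 3 treats multiple functional predictors, Section 4 gives an example, and Section 5 is a discussion. All proofs are in the Appendix.

## 2. Functional dimension reduction without coverage

### 2.1. Background

Let $\Gamma=E(X\otimes X)$ have eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ and a complete system of eigenfunctions $\phi_j$, all unknown. Normalize the directions so that $U=(\langle\beta_k,X\rangle)_{k\le K}$ has identity covariance. The link may ignore some indices, so $K$ is only an upper bound on the structural dimension.

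Fix a nonconstant measurable map $\psi$ from $\mathbb R$ into the unit ball of a separable Hilbert space, and put $T=\psi(Y)$. We write $|\cdot|$ for the norm of that space and for Euclidean norms of vectors and arrays. Slicing corresponds to taking $T$ to be the vector of slice indicators. We assume the following.

**(A1)** $X$ is centered Gaussian, and $C_0^{-1}j^{-a}\le\lambda_j\le C_0j^{-a}$ with $a>1$.

**(A2)** $\sum_{i\ge j}\langle\beta_k,\phi_i\rangle^2\le R^2j^{1-2b}$ for all $j,k$, where $b>1/2$ and
$$r=(a+2b-1)/2>1.$$

**(A3)** Let $s\ge1$ and $s_0=\lceil s\rceil-1$. The link $G(u)=E(T\mid U=u)$ has derivatives of orders $1,\dots,s_0$ bounded by $L$. Its derivative of order $s_0$ is Hölder continuous with exponent $s-s_0$ and constant $L$.

Condition (A2) follows from the usual bound $|\langle\beta_k,\phi_j\rangle|\le Cj^{-b}$. No eigenvalue spacing is required. The corresponding prediction rate in functional linear regression is $n^{-2r/(2r+1)}$.

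Let $\mathcal P$ be the class of laws satisfying (1) and (A1)–(A3). We take $L>0$ and $R^2\ge2C_0K^{2r}$, so that the class is not degenerate. Constants $c,C$ may depend on $\psi$ and the class parameters, and all statements are for large $n$.

For a finite-dimensional subspace $S$, write $X_S=(\langle\beta,X\rangle)_{\beta\in S}$ and define
$$\ell(S)=E\,|E(T\mid X)-E(T\mid X_S)|^2 .$$
This is the increase in the best mean squared error for predicting $T$ when $X$ is replaced by $X_S$. One may take $T=1\{Y\le\cdot\}$, viewed in $L_2$ of a probability measure with full support. Then $\ell(S)=0$ exactly when $Y$ and $X$ are independent given $X_S$.

Under coverage, $\ell$ is equivalent to a familiar loss. Let $d^2(S)=\sum_k\mathrm{Var}(U_k\mid X_S)$, the sum of squared sines of the principal angles in the covariance inner product. Let $\lambda_*$ be the smallest eigenvalue of the Gram matrix of the SIR moments $E(U_kT)$. Then
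$$\lambda_*d^2(S)\le\ell(S)\le L^2d^2(S).$$
The first inequality follows by keeping only Hermite terms of degree one, and the second holds because $G$ is Lipschitz. We allow $\lambda_*=0$, and we impose no lower bound on any other inverse moment.

Both of our estimators use principal component scores. Let $N=\lfloor n/2\rfloor$. From observations $N+1,\dots,n$, compute the sample second moment operator $\hat\Gamma$, with eigenpairs $(\hat\lambda_j,\hat\phi_j)$. Put $\Delta_j=C_1\{(j+\log n)/n\}^{1/2}$ for a large constant $C_1$. Given $J$, define
$$Z=\Big(\langle X,\hat\phi_j\rangle\big/\{(1+6\Delta_J)\hat\lambda_j\}^{1/2}\Big)_{j\le J}.$$
We use $(Z_i,T_i)$, $i\le N$, for estimation. A $J\times K$ matrix $\Theta$ defines the reduction $\Theta^TZ$, and hence a subspace $S_\Theta$ of $L_2[0,1]$. We write $\gamma$ for the standard Gaussian measure in any dimension, and $\|\cdot\|_\gamma$ for its $L_2$ norm.

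### 2.2. Estimation and the minimax rate

Set
$$\rho=\rho_n=n^{-2r/(2r+1)}\vee n^{-4s/(4s+K+1/r)},\qquad h=\rho^{1/(2s)},\qquad J=\lceil\rho^{-1/(2r)}\rceil .$$

We first build a local polynomial kernel whose bandwidth is of order $h$ near the origin and grows in the tails. Let $\chi(v)=\prod_{k\le K}(1-|v_k|)_+$, whose integer translates sum to one. For $z\in\mathbb Z^K$, put
$$q_z=\exp(-|z|^2/2+2\sqrt K|z|),\qquad M_z=\lceil(q_z/\rho)^{1/(2s)}+|z|\rceil .$$
Consider the nonzero weights $w(v)=\chi(v-z)\chi(M_zv-j)$, where $q_z\ge\rho$ and $j\in\mathbb Z^K$. For each weight, choose an orthonormal basis in $L_2(w\,d\gamma)$ of the polynomials $\pi$ of degree at most $s_0$. List all the products $w\pi$ as $(e_\iota)$, and let
$$\kappa(v,v')=\sum_\iota e_\iota(v)e_\iota(v').$$

For a large constant $R_1$, define
$$\mathcal T=\Big\{\Theta\in\mathbb R^{J\times K}:\ \Theta^T\Theta=I,\ \ \sum_{i>j}\sum_k\Theta_{ik}^2\le R_1^2j^{-2r}\text{ for all }j\ge1\Big\}.$$
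Let $\mathcal N\subset\mathcal T$ be a $\sqrt\rho$-net of minimal size. The estimator is $S_{\hat\Theta}$, where $\hat\Theta$ maximizes over $\mathcal N$ the criterion
$$\hat Q(\Theta)=\frac1{N(N-1)}\sum_{i\ne j}\kappa(\Theta^TZ_i,\Theta^TZ_j)\langle T_i,T_j\rangle .\tag{2}$$

**Theorem 1.** *Under (A1)–(A3),*
$$c\rho_n\le\inf_{\dim\hat S\le K}\ \sup_{P\in\mathcal P}E\,\ell(\hat S)\le\sup_{P\in\mathcal P}E\,\ell(S_{\hat\Theta})\le C\rho_n .$$
*The lower bound holds with a binary response and any fixed, known $\Gamma$ satisfying (A1). It also holds if $\hat S$ may have any larger fixed dimension.*

Comparing exponents shows that $\rho_n$ is the linear rate if and only if $2s\ge Kr+1$. Estimating $E(T\mid X)$ costs at least $n^{-2s/(2s+K)}$ even when the indices are known (Stone, 1982). Both terms of $\rho_n$ are polynomially smaller than this when $s<Kr$.

The second term has a simple explanation. At resolution $h$, the link has about $h^{-K}$ coefficients and the indices have entropy about $h^{-1/r}$. Estimating the link incurs variance $h^{-K}/n$. Choosing the reduction incurs only the geometric mean $(h^{-K}h^{-1/r})^{1/2}/n$, which is balanced against the squared bias $h^{2s}$.

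### 2.3. SIR and SAVE of growing order

We now replace the search by an eigenvalue problem. Take $J=\lceil n^{1/(8r)}\rceil$, $m=c_2\log n$ with $c_2$ small, and $k=\lfloor m^{2r+1}\rfloor$. For multi-indices $\alpha\in\{0,1,\dots\}^J$ with total degree $\deg\alpha$, put
$$t_j=\min\{(j/m)^{2r+1},(j/m)^2\},\qquad \mathcal A=\Big\{\alpha:\deg\alpha\le k,\ \prod_j(1+t_j)^{\alpha_j}\le n^{1/4}\Big\}.$$
With $H_\alpha$ the orthonormal Hermite polynomials, define
$$\hat f=\sum_{\alpha\in\mathcal A}\Big\{\frac1N\sum_{i\le N}T_iH_\alpha(Z_i)\Big\}H_\alpha,\qquad \hat M_{jl}=\int\langle\partial_j\hat f,\partial_l\hat f\rangle\,d\gamma .\tag{3}$$
Let $\tilde S$ be the subspace defined by the $K$ leading eigenvectors of $\hat M$.

For slice indicators, the terms of degree one in $\hat M$ give the SIR matrix, up to slice weights. Those of degree two give the SAVE matrix formed with uncentered moments. The integral is an explicit finite sum, since differentiating $H_\alpha$ in coordinate $j$ lowers $\alpha_j$ by one and multiplies by $\sqrt{\alpha_j}$.

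**Theorem 2.** *Under (A1)–(A3), the set $\mathcal A$ has at most $\sqrt n$ elements, and*
$$\sup_{P\in\mathcal P}E\,\ell(\tilde S)\le C(\log n)^{-s(2r+1)} .$$

The set $\mathcal A$ is closed under lowering coordinates, so it can be listed efficiently. Thus $\tilde S$ is computable in polynomial time from inner products of the data. It uses neither $s$ nor $L$.

### 2.4. Computational lower bounds

A *statistical query estimator* (Kearns, 1998) chooses functions $\xi(X,Y)$ with values in $[-1,1]$, possibly adaptively and at random. For each one it receives a number within a given tolerance of $E\xi(X,Y)$. Its other computations are unrestricted. This is the standard model for procedures based on sample averages, such as moment and gradient methods.

For general algorithms we need a hardness hypothesis.

**(H)** There are $c_0,c_1,\sigma>0$ with the following property. Consider independent copies of $(x,\vartheta)$, where $x\sim N(0,I_m)$. Under the null, $\vartheta$ is uniform on $[0,2\pi)$ and independent of $x$. Under the alternative,
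$$\vartheta=c_0\sqrt m\,v^Tx+e\pmod{2\pi},$$
with $v$ an unknown unit vector and $e\sim N(0,\sigma^2)$ independent of $x$. No randomized algorithm running in time $e^{c_1m}$ has both error probabilities at most $1/3$, uniformly in $v$, for infinitely many $m$.

This is the continuous learning with errors problem of Bruna et al. (2021), who gave a quantum reduction to it from worst-case lattice problems. Hypothesis (H) is an exponential form of its conjectured hardness, and it is unproved.

**Theorem 3.** *Fix $\nu\ge1$. The following hold for every $K\ge1$, with a binary response and with $c>0$ depending on $\nu$.*

*(a) Fix any known $\Gamma$ satisfying (A1). Let $\hat S$, of dimension at most $K$, be a statistical query estimator making at most $n^\nu$ queries of tolerance $n^{-\nu}$. Then there are $P\in\mathcal P$ and valid answers for which*
$$E\,\ell(\hat S)\ge c(\log n)^{-s(2r+1)}.$$

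*(b) Assume (H), and let $\lambda_j=j^{-a}$ and $\phi_j$ be known. Suppose an estimator reads the responses and the scores $\langle X_i,\phi_j\rangle$, runs in time $n^\nu$, and returns at most $K$ finite combinations of the $\phi_j$. Then its maximal risk satisfies the same lower bound.*

When $\Gamma$ is known and $T$ is finite-dimensional, (3) can be implemented with at most $n$ queries of tolerance $1/n$, with the same risk bound. This is shown in the proof of Theorem 2. Hence $(\log n)^{-s(2r+1)}$ is the exact rate in the query model.

## 3. Multiple functional predictors

Suppose there are $p$ independent predictors, each satisfying (A1) and (A2) with one index $U_l=\langle\beta_l,X^{(l)}\rangle$ of unit variance, and
$$Y=g(U_1,\dots,U_p,\epsilon).$$
Here it suffices that $R^2\ge2C_0$. Lian (2015) observed that, with multiple predictors, one eigenfunction can recover several index functions at once. Without a signal condition, the number of predictors enters both optimal rates.

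We compute scores for each predictor and stack them. In (2), we search over block diagonal $\Theta$ with one column per predictor. In (3), we use the weights $t_j$ within each block, with
$$m=c_2(\log n)/p,\qquad k=\lfloor pm^{2r+1}\rfloor,$$
and we take the leading eigenvector of each diagonal block of $\hat M$. Both methods return one function per predictor.

**Theorem 4.** *(a) For fixed $p$, under (A3), the minimax rate is $\rho_n$ with $K=p$. The block version of (2) attains it.*

*(b) Let $1\le p\le\log n$ and let $s\ge1$ be an integer. In place of (A3), suppose the arrays of derivatives of $G$ of orders $1,\dots,s$ have Euclidean norm at most $L$. Then the block version of (3) has maximal risk at most*
$$C\,\{p^{2r}/(\log n)^{2r+1}\}^{s}.$$
*Every statistical query estimator of dimension at most $p$, with the query budget of Theorem 3(a), has maximal risk at least a constant multiple of this. The constants do not depend on $p$.*

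## 4. An example

Let $X$ be Brownian motion, so that $a=2$. Take $b=2$ and $s=2$. Then $r=5/2$ and the linear rate is $n^{-5/6}$. The theorems give the following asymptotic rates.

| $K$ | Lower bound for estimating the regression | Minimax rate for the reduction | Optimal polynomial-query rate |
|---|---|---|---|
| 1 | $n^{-4/5}$ | $n^{-5/6}$ | $(\log n)^{-12}$ |
| 2 | $n^{-2/3}$ | $n^{-10/13}$ | $(\log n)^{-12}$ |
| 4 | $n^{-1/2}$ | $n^{-20/31}$ | $(\log n)^{-12}$ |

With one index, dimension reduction is statistically as easy as linear regression, although estimating the regression is not.

## 5. Discussion

For Gaussian predictors, the agreement between the rates of dimension reduction and linear regression survives the removal of coverage exactly when $2s\ge Kr+1$. For polynomial-query methods it fails at every finite smoothness $s\ge1$.

Our upper bounds use Gaussianity, under which the linearity and constant variance conditions of SIR and SAVE hold automatically. We have not treated other designs, the cases $r\le1$ or $s<1$, or adaptation in Theorem 1. Our loss is a prediction loss, so the rates differ from those for the $L_2[0,1]$ error of the directions. Only Theorem 3(b) depends on (H).

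## Appendix. Proofs

### A.1. Principal component scores

**Lemma 1.** *Let $J\to\infty$ with $J\le2n^{1/(2r+1)}$. With probability at least $1-1/n$, the following hold conditionally on $\hat\Gamma$.*

*(i) $(1-12\Delta_J)I\preceq\mathrm{Var}(Z)\preceq I$.*

*(ii) $f_0(Z):=E(T\mid Z)=G_0(\Theta_0^TZ)$, where $\Theta_0\in\mathcal T$, $|G_0|\le1$, and $G_0$ satisfies (A3) with constant $2L$.*

*(iii) $E|E(T\mid X)-f_0(Z)|^2\le CJ^{-2r}$.*

**Proof.** Fix $j\le J$, and write $\lambda=\lambda_j$ and $\Gamma_\lambda=\Gamma+\lambda I$. The covariance of $\Gamma_\lambda^{-1/2}X$ has norm at most one and trace at most $Cj$. For such a Gaussian vector, the sample covariance has operator norm error at most $C\{(j+x)/n\}^{1/2}$ with probability at least $1-e^{-x}$, for $x\ge1$ and $j+x\le n$ (Koltchinskii and Lounici, 2017). So with probability at least $1-1/n$, for all $j\le J$,
$$\|\Gamma_\lambda^{-1/2}(\hat\Gamma-\Gamma)\Gamma_\lambda^{-1/2}\|\le\Delta_j\le1/4 .$$
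The min–max principle then gives $\hat\lambda_{j+1}\le2\lambda$ and $\hat\lambda_j\ge\lambda/2$. For $j=J$ and $u$ in the span of $\hat\phi_1,\dots,\hat\phi_J$,
$$|\langle u,(\Gamma-\hat\Gamma)u\rangle|\le2\Delta_J\langle u,(\hat\Gamma+\lambda I)u\rangle\le6\Delta_J\langle u,\hat\Gamma u\rangle .$$
This proves (i).

Let $Q$ project onto the orthogonal complement of $\hat\phi_1,\dots,\hat\phi_j$. Then $\|\Gamma_\lambda^{1/2}Q\|^2\le6\lambda$. Let $\Pi$ project onto the eigenfunctions of $\Gamma$ with eigenvalue at least $4\lambda$. The identity
$$Q\Pi=(Q\hat\Gamma)(Q\Pi)\Gamma^{-1}\Pi+Q(\Gamma-\hat\Gamma)\Gamma^{-1}\Pi$$
gives $\|Q\Pi\|\le\frac12\|Q\Pi\|+C\Delta_j$. Eigenvalues below $4\lambda_j$ have index at least $cj$. Hence, by (A2),
$$\|Q\beta_k\|\le C\Delta_j+Cj^{1/2-b}\le Cj^{1/2-b},$$
where the last step uses $J^{2b}\log n=o(n)$. Therefore $E\langle Q\beta_k,X\rangle^2\le Cj^{-2r}$. In other words, the variance of $U_k$ given the first $j$ coordinates of $Z$ is at most $Cj^{-2r}$.

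Write $U=B^TZ+\zeta$, with $\zeta$ Gaussian and independent of $Z$. Then $E|\zeta|^2\le CJ^{-2r}$, which gives (iii) since $G$ is Lipschitz. By (i) and the conditional variance bound, $\sum_{i>j}B_{ik}^2\le Cj^{-2r}$ and $B^TB\to I$. Now (ii) holds with
$$\Theta_0=B(B^TB)^{-1/2},\qquad G_0(v)=E\,G((B^TB)^{1/2}v+\zeta).\qquad\square$$

Since $\ell\le1$, events of probability $O(1/n)$ do not affect our upper bounds. We condition on $\hat\Gamma$ and assume the conclusions of Lemma 1.

Let $W$ be the density, relative to $\gamma$, of the projection of $Z$ onto a $d$-dimensional subspace, where $d\Delta_J\to0$. Direct calculation gives $W\le(1-12\Delta_J)^{-d/2}$ and $\|W\|_\gamma^2\le(1-144\Delta_J^2)^{-d/2}$. Thus
$$W\le2,\qquad\|W-1\|_\gamma^2\le Cd\Delta_J^2.\tag{4}$$
In particular, for any function $F$ of $\Theta^Tz$,
$$\ell(S_\Theta)\le CJ^{-2r}+4\|f_0-F\|_\gamma^2.\tag{5}$$

### A.2. The upper bound in Theorem 1

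The definition of $\rho$ gives
$$J\le2n\rho,\qquad h^{-K-1/r}\le(n\rho)^2.\tag{6}$$

The set $\mathcal T$ has $\delta$-nets of log-cardinality at most $C\delta^{-1/r}$, uniformly in $J$. To see this, choose $2^{l_0}\asymp\delta^{-1/r}$ and discard the later rows. Cover the $l$th dyadic block of rows to accuracy $c\delta2^{l-l_0}$. That block has dimension $O(2^l)$ and radius $O(2^{-lr})$, so the total entropy is at most $C\sum_{l\le l_0}2^l(1+l_0-l)\le C2^{l_0}$.

Let $A_\Theta$ be the operator on $L_2(\gamma)$ with kernel $\kappa(\Theta^Tz,\Theta^Tz')$. It acts coordinatewise on Hilbert-valued functions. Put $D_\Theta(F)=\langle F,(I-A_\Theta)F\rangle_\gamma$.

**Lemma 2.** *For $\Theta,\Theta'\in\mathcal T$ with $|\Theta-\Theta'|\le h$, the following hold.*

*(i) $0\preceq A_\Theta\preceq I$ and $D_\Theta(G_0(\Theta^T\cdot))\le C\rho$.*

*(ii) $\sup_v\int|\kappa(v,v')|\,d\gamma(v')\le C$.*

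*(iii) $\kappa$ is bounded and Lipschitz, with both constants at most $\Lambda=n^{o(1)}(h^{-K-1}+\rho^{-1})$.*

*(iv) On scalar functions, $\|A_\Theta\|_{HS}\le Ch^{-K/2}$ and $\|A_\Theta-A_{\Theta'}\|_{HS}\le Ch^{-K/2-1}|\Theta-\Theta'|$.*

**Proof.** For a function $F$ on $\mathbb R^K$, orthonormality gives
$$D_\Theta(F(\Theta^T\cdot))=\sum_w\min_\pi\int w|F-\pi|^2d\gamma+\int\Big(1-\sum_ww\Big)|F|^2d\gamma,$$
where $\pi$ ranges over polynomials of degree at most $s_0$. This is nonnegative. Also, $A_\Theta$ is positive and vanishes on the orthogonal complement of the functions of $\Theta^Tz$. So $0\preceq A_\Theta\preceq I$.

We have $\int\chi(v-z)d\gamma\le q_ze^{-|z|}$. Take $F=G_0$. By Taylor's theorem, each $z$ with $q_z\ge\rho$ contributes at most $Cq_ze^{-|z|}M_z^{-2s}\le C\rho e^{-|z|}$. Each other $z$ contributes at most $\rho e^{-|z|}$. Summing proves (i).

Let $I_w$ be the cube supporting $\chi(M_zv-j)$. Since $M_z\ge1+|z|$, the Gaussian density varies by a bounded factor on $I_w$. Since $M_z$ is an integer, $w$ is a polynomial of bounded degree on each of the $2^K$ subcubes of $I_w$. On a unit cube, polynomials of bounded degree satisfy $\int|w|\pi^2\ge c\sup|w|\sup\pi^2$, by compactness. Rescaling and equivalence of norms on polynomials therefore give, for $e_\iota=w\pi$,
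$$|e_\iota|\le C\gamma(I_w)^{-1/2},\qquad|\nabla e_\iota|\le CM_z\gamma(I_w)^{-1/2}.\tag{7}$$
The supports have bounded overlap, so (ii) follows.

The retained $z$ satisfy $|z|\le C\sqrt{\log n}$, so $\gamma(I_w)\ge n^{-o(1)}q_zM_z^{-K}$. By (7), the constants in (iii) are at most
$$n^{o(1)}\max_z\,(q_z/\rho)^{(K+1)/(2s)}q_z^{-1}.$$
This is a power of $q_z\in[\rho,C]$, and evaluating it at the endpoints proves (iii).

The number of functions $e_\iota$ is at most $C\sum_zM_z^K\le Ch^{-K}$, which gives the first part of (iv). Next write $A_\Theta=\Phi_\Theta\Phi_\Theta^*$, where $\Phi_\Theta$ has columns $e_\iota(\Theta^T\cdot)$ and norm at most one. Then
$$\|A_\Theta-A_{\Theta'}\|_{HS}^2\le4\sum_\iota\|e_\iota(\Theta^T\cdot)-e_\iota(\Theta'^T\cdot)\|_\gamma^2 .$$
Join $\Theta$ to $\Theta'$ by a segment, and normalize it by $B\mapsto B(B^TB)^{-1/2}$. This gives a path $\Theta_t$, $0\le t\le1$, of orthonormal frames with $|\dot\Theta_t|\le C|\Theta-\Theta'|$. Under $\gamma$, given $\Theta_t^Tz=v$, the second moment of $\dot\Theta_t^Tz$ is at most $|\dot\Theta_t|^2(1+|v|^2)$. By (7), the last sum is therefore at most
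$$C|\Theta-\Theta'|^2\sum_{z:\,q_z\ge\rho}M_z^{K+2}(1+|z|^2)\le Ch^{-K-2}|\Theta-\Theta'|^2 .\qquad\square$$

Let $\mathcal R(\Theta)$ be the degenerate second-order term in the Hoeffding decomposition of $\hat Q(\Theta)$.

**Lemma 3.** *With probability at least $1-1/n$, $\max_{\Theta\in\mathcal N}|\mathcal R(\Theta)|\le C\rho$.*

**Proof.** We use the inequality of Giné et al. (2000). For a bounded, symmetric, degenerate kernel $\Psi$ and i.i.d. arguments, with probability at least $1-Ce^{-x}$,
$$\Big|\sum_{i\ne j}\Psi_{ij}\Big|\le C\Big(N\|\Psi\|_2x^{1/2}+N\|\Psi\|_{op}\,x+N^{1/2}\sup_y\|\Psi(y,\cdot)\|_2x^{3/2}+\|\Psi\|_\infty x^2\Big).$$
Suppose that $\sup_yE|\Psi(y,\cdot)|\le C$. Then $\|\Psi\|_{op}\le C$ by Schur's test, and $\|\Psi(y,\cdot)\|_2^2\le C\|\Psi\|_\infty$. The third term is thus bounded by the second and fourth. Taking the degenerate part of a kernel increases these bounds by at most a constant factor. So for any bounded symmetric kernel with $\sup_yE|\Psi(y,\cdot)|\le C$, the degenerate part of its U-statistic is, with the same probability, at most
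$$C\{\|\Psi\|_2x^{1/2}/n+x/n+\|\Psi\|_\infty x^2/n^2\}.\tag{8}$$
By (4) and Lemma 2(ii), this applies to the kernels in (2) and to their differences.

Let $\delta_l=2^{-l}h$, and let $l_*$ be the last $l\ge0$ with $\delta_l\ge\sqrt\rho$. Take minimal $\delta_l$-nets $\mathcal N_l\subset\mathcal T$ for $l<l_*$, and put $\mathcal N_{l_*}=\mathcal N$. Set $x_l=C_3\delta_l^{-1/r}$ with $C_3$ large. On $\mathcal N_0$, apply (8) with $x=x_0$, $\|\Psi\|_2\le Ch^{-K/2}$ and $\|\Psi\|_\infty\le\Lambda$.

For $l\ge1$, join each $\Theta\in\mathcal N_l$ to a nearest $\Theta'\in\mathcal N_{l-1}$. By (4) and Lemma 2(iv), the difference of their kernels has $L_2$ norm at most $C2^{-l}h^{-K/2}$. Set this difference to zero unless both arguments satisfy
$$|(\Theta-\Theta')^Tz|\le C\delta_l\sqrt{x_l}.$$
Each observation violates this with probability at most $Ce^{-2x_l}$. If none does, truncation changes the degenerate term by at most $C\Lambda e^{-2x_l}$, which is negligible because $x_l\ge n^c$. The truncated kernel is bounded by $C\Lambda\delta_l\sqrt{x_l}$. Apply (8) to it with $x=x_l$.

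A union bound and summation along the chains give, with probability at least $1-1/n$,
$$\max_{\mathcal N}|\mathcal R|\le\frac Cn\sum_{l\le l_*}\big(2^{-l}h^{-K/2}x_l^{1/2}+x_l\big)+\frac{C\Lambda}{n^2}\Big(x_0^2+\sum_{l\le l_*}\delta_lx_l^{5/2}\Big).$$
The first term is at most $C(h^{-(K+1/r)/2}+J)/n\le C\rho$, by (6). Since $\delta_lx_l\le C$, the second is at most $C\Lambda(h^{-2/r}+J^{3/2})/n^2$. By (6), its ratio to $\rho$ is at most
$$n^{o(1)}\big\{h^{2s-1-1/r}+h^{2s-1+(1-3s/2)/r}+h^{K-1/r}+J^{-1/2}\big\}.$$
All three exponents of $h$ are positive, because $s\ge1$ and $r>1$. So this ratio tends to zero. $\square$

**Proof of the upper bound.** Choose $\Theta_1\in\mathcal N$ within $\sqrt\rho$ of $\Theta_0$. Fix $\Theta\in\mathcal N$. Let $W$ be the density in (4) for the span of the columns of $\Theta,\Theta_0,\Theta_1$, and put $F=f_0W$. Then $|F|\le2$ and $\|F-f_0\|_\gamma^2\le C\rho$. Since $D_{\Theta_1}^{1/2}$ is a seminorm dominated by $\|\cdot\|_\gamma$ and $G_0$ is Lipschitz, Lemma 2(i) gives $D_{\Theta_1}(F)\le C\rho$.

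For both $\Theta'=\Theta$ and $\Theta'=\Theta_1$, we have
$$E\{\kappa(\Theta'^Tz,\Theta'^TZ)T\}=A_{\Theta'}F(z),\qquad E\hat Q(\Theta')=\langle F,A_{\Theta'}F\rangle_\gamma.$$
The same $F$ serves for both frames, so the first-order effect of estimating $\Gamma$ cancels in the comparison. With $P_N$ the empirical measure,
$$\hat Q(\Theta)-\hat Q(\Theta_1)=D_{\Theta_1}(F)-D_\Theta(F)+2(P_N-P)\langle T,(A_\Theta-A_{\Theta_1})F(Z)\rangle+\mathcal R(\Theta)-\mathcal R(\Theta_1).$$

The function in the linear term is bounded, by Lemma 2(ii). Since $(I-A_\Theta)^2\preceq I-A_\Theta$, its variance is at most $4D_\Theta(F)+4D_{\Theta_1}(F)$. Apply Bernstein's inequality and a union bound over the $e^{CJ}$ elements of $\mathcal N$. With probability at least $1-1/n$, the linear term is at most $\frac12D_\Theta(F)+C\rho$ for every $\Theta$.

At $\Theta=\hat\Theta$ the left side is nonnegative, so Lemma 3 gives $D_{\hat\Theta}(F)\le C\rho$. Hence
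$$\|f_0-A_{\hat\Theta}f_0\|_\gamma^2\le D_{\hat\Theta}(f_0)\le C\rho.$$
The function $A_{\hat\Theta}f_0$ depends only on $\hat\Theta^Tz$, so (5) completes the proof. $\square$

### A.3. The lower bound in Theorem 1

Let $Y$ take two values at which $\psi$ differs, and recode them as $\pm1$. Up to a fixed positive factor, $\ell$ is then the loss for $T=Y$. It suffices to specify a scalar link $G(u)=E(Y\mid U=u)$ with $|G|\le1/2$.

Write $Z_j^*=\langle X,\phi_j\rangle/\sqrt{\lambda_j}$. For an integer $m$ and a unit vector $v\in\mathbb R^m$, put $\delta=(K+m)^{-r}$ and
$$U_1^v=\sqrt{1-\delta^2}\,Z_1^*+\delta\sum_{j\le m}v_jZ^*_{K+j},\qquad U_k^v=Z_k^*\quad(2\le k\le K).\tag{9}$$
These indices are orthonormal. They satisfy (A2) because $\delta^2(K+m)^a=(K+m)^{1-2b}$ and $R^2\ge2C_0K^{2r}$.

By Hoeffding's inequality and greedy selection, there is a set $\mathcal V\subset\{\pm m^{-1/2}\}^m$ of size $\lceil e^{m/8}\rceil$ with pairwise distances at least one. For every subspace $S$,
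$$\#\{v\in\mathcal V:\mathrm{Var}(U_1^v\mid X_S)\le\delta^2/16\}\le5^{\dim S}.\tag{10}$$
Indeed, the corresponding variables $E(U_1^v\mid X_S)$ are $\delta/2$-separated in $L_2$. They lie in a ball of radius $\delta$ in a space of dimension $\dim S$, so a volume comparison applies.

Fix a smooth function $B_0:\mathbb R^K\to[0,1]$ that equals one for $|u|\le1/2$ and zero for $|u|\ge1$. For small $h>0$, let $u_j$ run through $4h\mathbb Z^K\cap[-1,1]^K$.

**Lemma 4.** *Let $\tau^2=\mathrm{Var}(U_1\mid X_S)$.*

*(i) If $G(u)=\eta\sin(\omega u_1)$ with $\omega\ge1$, then $\ell(S)\ge c\eta^2\min(1,\omega^2\tau^2)$.*

*(ii) If $G(u)=\eta\sum_j\sigma_jB_0((u-u_j)/h)$ with arbitrary signs $\sigma_j$, and $\tau\ge h$, then $\ell(S)\ge c\eta^2$.*

*The constants do not depend on $S$ or its dimension.*

**Proof.** Assume $\tau>0$. Let $\zeta=\{U_1-E(U_1\mid X_S)\}/\tau$ and $t=E(U\zeta)$, so that $t_1=\tau$. The standard normal variable $\zeta$ is independent of $(U-t\zeta,X_S)$. Shifting $\zeta$ by $y\in[0,2]$ leaves $E(Y\mid X_S)$ unchanged. On $|\zeta|\le C_4$, it changes the density by a bounded factor. The triangle inequality therefore gives
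$$E\big[\{G(U+yt)-G(U)\}^21\{|\zeta|\le C_4\}\big]\le C\ell(S).$$

For (i), take $y=\min\{1,1/(\omega\tau)\}$ and put $x=\min(1,\omega\tau)$. The difference above equals $2\eta\sin(x/2)\cos(\omega U_1+x/2)$. The squared cosine has mean at least $(1-e^{-2})/2$, so $C_4=2$ suffices.

For (ii), take $y=2h/|t|$. If $U$ is within $h/2$ of some $u_j$, then $|G(U)|=\eta$ and $G(U+yt)=0$. This event has probability bounded below. Choose $C_4$ so that $P(|\zeta|>C_4)$ is less than half of that bound. $\square$

**Proof of the lower bound.** Let $v$ be uniform on $\mathcal V$, and let $P_v$ be the law of the sample given $v$. By Fano's inequality, a list of at most $5^{\dim\hat S}$ elements contains $v$ with probability at most
$$\frac{\max_v\mathrm{KL}(P_v,P_*)+\log2}{m/8-\dim\hat S\,\log5},$$
for any reference law $P_*$. Suppose the divergences are at most $m/32$. Then (10) shows that $\tau>\delta/4$ for $S=\hat S$ with probability at least $1/2$.

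For the first term of $\rho_n$, take $m=\lceil n^{1/(2r+1)}\rceil$ and $G(u)=\eta\sin u_1$, with $\eta$ a small constant. Let $P_*$ have regression function $\eta\sin Z_1^*$. The divergence is at most $Cn\eta^2\delta^2\le m/32$. Lemma 4(i) gives risk at least $c\delta^2\asymp n^{-2r/(2r+1)}$.

For the second term, take
$$m=\lceil n^{2/\{r(4s+K)+1\}}\rceil,\qquad h=\delta/4,\qquad\eta=\eta_0h^s.$$
Use the links $G_\sigma$ of Lemma 4(ii), which satisfy (A3) for small $\eta_0$. Let $P_v$ be the mixture over independent uniform signs. Under $P_*$, let $Y$ be a fair sign independent of $X$. Each bump has squared norm $b_j\le C\eta^2h^K$, and there are at most $Ch^{-K}$ bumps. Hence
$$E_*\Big(\frac{dP_v}{dP_*}\Big)^2=E_{\sigma,\sigma'}\Big(1+\sum_j\sigma_j\sigma'_jb_j\Big)^n\le\exp\Big(\frac{n^2}2\sum_jb_j^2\Big)\le\exp(C\eta_0^4m).$$
The divergence is at most the logarithm of this, and so at most $m/32$ for small $\eta_0$. Lemma 4(ii) holds for every choice of signs. The risk is therefore at least $c\eta^2\asymp n^{-4s/(4s+K+1/r)}$. $\square$

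### A.4. Proof of Theorem 2

Write $\Omega_\alpha=\prod_j(1+t_j)^{\alpha_j}$ and $\mathsf D=\mathrm{diag}(t_j)$. For every $m>0$,
$$\sum_j\log(1+1/t_j)\le Cm,\qquad\|\Theta_0^T\mathsf D\Theta_0\|\le C\sum_{j=1,2,4,\dots}t_jj^{-2r}\le Cm^{-2r}.\tag{11}$$
The first bound is an integral comparison. The second uses the definition of $\mathcal T$ on dyadic blocks, and $r>1$. For small $c_2$,
$$\#\mathcal A\le n^{1/4}\sum_\alpha\Omega_\alpha^{-1}=n^{1/4}\prod_j(1+1/t_j)\le n^{1/4}e^{Cm}\le\sqrt n .$$

Let $\mu_\alpha$ be the Hermite coefficients of $f_0$, and let $f_k$ be its expansion up to total degree $k$. Then $f_k$ is a function of $\Theta_0^Tz$.

For each degree $i$, form the symmetric tensor $\mathsf T_i$ whose entries with multiplicities $\alpha$ equal $(\alpha!/i!)^{1/2}\mu_\alpha$. In each of its $i$ modes, this tensor lies in the column space of $\Theta_0$. Therefore
$$\sum_{\deg\alpha=i}\Omega_\alpha|\mu_\alpha|^2=\langle\mathsf T_i,(I+\mathsf D)^{\otimes i}\mathsf T_i\rangle\le(1+Cm^{-2r})^i\sum_{\deg\alpha=i}|\mu_\alpha|^2 .$$
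Since $\sum_\alpha|\mu_\alpha|^2\le1$, it follows for small $c_2$ that
$$\sum_{\deg\alpha\le k,\ \alpha\notin\mathcal A}|\mu_\alpha|^2\le n^{-1/4}\exp(Ckm^{-2r})\le n^{-1/8}.$$

The estimated coefficients are unbiased for those of $f_0W$, where $W$ is the density of $Z$ relative to $\gamma$. By (4) and Bessel's inequality, their total squared bias is at most $CJ\Delta_J^2$. Their total variance is at most $2\#\mathcal A/N$. Thus
$$E\|\hat f-f_k\|_\gamma^2\le Cn^{-1/8}.\tag{12}$$

Next we bound the truncation error. For $F=\sum_\alpha c_\alpha H_\alpha$,
$$\|\nabla^jF\|_\gamma^2=\sum_{\deg\alpha\ge j}\frac{(\deg\alpha)!}{(\deg\alpha-j)!}|c_\alpha|^2.\tag{13}$$
Convolve $G_0$ with a smooth, compactly supported kernel of bandwidth $k^{-1/2}$ whose moments of orders $1,\dots,s_0$ vanish. The uniform error is at most $Ck^{-s/2}$. The derivatives of order $s_0+1$ of the result are at most $Ck^{(s_0+1-s)/2}$. Applying (13) with $j=s_0+1$ gives
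$$\|f_0-f_k\|_\gamma^2\le Ck^{-s}.\tag{14}$$

Let $\hat\Pi$ project onto the $K$ leading eigenvectors of $\hat M$, and let $\Pi_0=\Theta_0\Theta_0^T$. Let $\bar f$ be the conditional expectation of $\hat f$ given $\hat\Pi z$ under $\gamma$. By the Gaussian Poincaré inequality, the definition of $\hat\Pi$, and (13),
$$\|\hat f-\bar f\|_\gamma^2\le\mathrm{tr}\{(I-\hat\Pi)\hat M\}\le\mathrm{tr}\{(I-\Pi_0)\hat M\}=\|(I-\Pi_0)\nabla(\hat f-f_k)\|_\gamma^2\le k\|\hat f-f_k\|_\gamma^2.\tag{15}$$
Combining (5), (12), (14) and (15),
$$E\ell(\tilde S)\le C(J^{-2r}+k^{-s}+kn^{-1/8})\le C(\log n)^{-s(2r+1)}.$$

For the query version, use the exact scores $Z^*_1,\dots,Z^*_J$. Query each coordinate of $n^{-1/2}TH_\alpha1\{|H_\alpha|\le\sqrt n\}$ with tolerance $1/n$. Since $EH_\alpha^2=1$, each coordinate of $\mu_\alpha$ is obtained to within $2n^{-1/2}$. So (12) still holds. $\square$

### A.5. Proof of Theorem 3

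(a) Use (9), with
$$m=\lceil32\nu\log n\rceil,\qquad\omega=\sqrt m/\delta,\qquad\eta=\eta_0\omega^{-s},\qquad F_v=E_v(Y\mid X)=\eta\sin(\omega U_1^v).$$
Condition (A3) holds for small $\eta_0$, and $\eta^2\asymp(\log n)^{-s(2r+1)}$.

For centered jointly Gaussian $V,V'$,
$$E\sin(\omega V)\sin(\omega V')=\tfrac12\big\{e^{-\omega^2E(V-V')^2/2}-e^{-\omega^2E(V+V')^2/2}\big\}.\tag{16}$$
So $|EF_vF_{v'}|\le e^{-m/2}$ for distinct $v,v'\in\mathcal V$. The Gram matrix of $(F_v)_{v\in\mathcal V}$ thus has norm at most 2.

We now use the counting argument of Blum et al. (1994). Let $E_*$ refer to a fair sign $Y$ independent of $X$. For any query, $E_v\xi-E_*\xi=E_*(\xi YF_v)$. Therefore
$$\sum_{v\in\mathcal V}(E_v\xi-E_*\xi)^2\le2 .$$
It follows that $E_*\xi$ is a valid answer for all but $2n^{2\nu}$ values of $v$.

Let the oracle answer $E_*\xi$ whenever this is valid, and $E_v\xi$ otherwise. Fix the internal randomness of the estimator. All but $2n^{3\nu}$ values of $v$ produce the same answers, and hence the same $\hat S$. By (10), all but $5^K$ of these have $\tau>\delta/4\ge1/\omega$. For them, Lemma 4(i) gives $\ell(\hat S)\ge c\eta^2$. Since $\#\mathcal V\ge n^{4\nu}$, averaging over $v$ and the internal randomness proves (a).

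(b) Take $m=\lceil C_5\log n\rceil$, $\omega=c_0\sqrt m/\delta$ and $\eta=\eta_0\omega^{-s}$. Given a pair $(x,\vartheta)$ from (H), use $x$ as $(Z^*_{K+1},\dots,Z^*_{K+m})$. Generate the other scores independently as they are requested. Draw a sign $Y$ with mean
$$\eta\sin\big(\omega\sqrt{1-\delta^2}\,Z_1^*+\vartheta\big).$$
Under the null, $Y$ is a fair sign independent of $X$. Under the alternative, $E(Y\mid X)=\eta e^{-\sigma^2/2}\sin(\omega U_1^v)$, and the law belongs to $\mathcal P$.

Suppose an estimator has maximal risk below $c'\eta^2$, with $c'$ small. By Markov's inequality and Lemma 4(i), under the alternative it has $\tau<1/\omega$ with probability at least $0.9$.

Form a $1/\omega$-net, in $L_2$, of the variables $\langle\beta,X\rangle$ with $\beta\in\hat S$ and variance at most one. It has at most $(C\omega)^K$ elements. If $\tau<1/\omega$, some element $V$ is within $2/\omega$ of $U_1^v$. Then (16) gives $E\{Y\sin(\omega V)\}\ge c\eta$. Under the null, all these expectations vanish. By Hoeffding's inequality, $n$ fresh pairs separate the two cases with error at most $(C\omega)^Ke^{-cn\eta^2}$.

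Given $m$, run this test for every $n$ with $\lceil C_5\log n\rceil=m$, and reject the null if any run does. The total error under the null tends to zero. The time is polynomial in $e^{m/C_5}$, and hence at most $e^{c_1m}$ for large $C_5$. If the risk were below $c'\eta^2$ for infinitely many $n$, this would contradict (H). $\square$

### A.6. Proof of Theorem 4

Apply Lemma 1 to each predictor. By independence, $\mathrm{Var}(Z)$ and the matrix $B$ in its proof are block diagonal. The conclusions hold with probability at least $1-p/n$, with a block diagonal $\Theta_0$, and with $CpJ^{-2r}$ in place of $CJ^{-2r}$.

(a) For fixed $p$, the block diagonal candidates have entropy at most $C\delta^{-1/r}$. Section A.2 uses no other property of the candidates, apart from their orthonormality and the fact that they include $\Theta_0$. This gives the upper bound. For the lower bound, build $U_1^v$ from the first predictor as in (9), and let $U_l$ be the first standardized score of predictor $l$ for $l\ge2$. Section A.3 then applies unchanged.

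(b) The first bound in (11) becomes $Cpm$. The second is unchanged, because $\Theta_0^T\mathsf D\Theta_0$ is diagonal. We have $km^{-2r}\le pm=c_2\log n$ and $pJ\Delta_J\to0$. So $\#\mathcal A\le\sqrt n$, and (12) holds.

Applying (13) with $j=s$ gives (14) with a constant free of $p$. The leading eigenvectors of the diagonal blocks minimize $\mathrm{tr}\{(I-\Pi)\hat M\}$ among projections with one direction in each block. Hence (15) holds as well. The risk is at most $Ck^{-s}$, where $k\asymp(\log n)^{2r+1}p^{-2r}$.

For the lower bound, put $m=\lceil32\nu(\log n)/p\rceil$ and $\delta=(1+m)^{-r}$. Take the packing $\mathcal V$ in dimension $pm$, and split each $v$ into $p$ blocks $v_l$. Each $\sqrt p\,v_l$ is a unit vector. Use it to define $U_l$ from predictor $l$ by (9), with $K=1$.

The variable $\bar U^v=p^{-1/2}\sum_lU_l$ has the form of $U_1^v$ in (9), with a perturbation of size $\delta$ in dimension $pm$. Take the regression function $\eta\sin(\omega\bar U^v)$, with $\omega=\sqrt{pm}/\delta$ and $\eta=\eta_0\omega^{-s}$. Its derivative array of order $j\le s$ has Euclidean norm at most $\eta\omega^j\le\eta_0$.

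The proof of Theorem 3(a) now applies. It has at most $2n^{3\nu}+5^p=o(n^{4\nu})$ exceptional values of $v$, out of at least $n^{4\nu}$. The risk is at least
$$c\eta^2\asymp\{p^{2r}/(\log n)^{2r+1}\}^s.\qquad\square$$
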